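# Data-Driven Nonlinear Regulation: The Sharp Limit of Sliding-Window Gaussian Process Learning with a Fixed Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harry, Guay, Wang and Braatz regulate a nonlinear plant with a Gaussian process (GP) internal model that is retrained on the last $P$ samples of its own control input. This article determines how much such learning can add to static feedback when the prior is fixed, has zero mean, and has a finite ratio $S$ of prior variance to noise variance. For every kernel, along every solution with bounded sampled input and eventually unsaturated prediction, the sampled root-mean-square (rms) input exceeds the rms feedback term by a factor of at most

$$(1+PS)\big(1+2\sqrt{\min\{P,PS\}}\big).$$

For minimum-phase plants, the squared exponential kernel and a sufficient saturation level, this gives a positive error floor whenever the ideal input has nonzero sampled rms. For all $P$ and $S$, the factor is attained up to an absolute constant at high gain, with an exosystem and internal model that depend on $P$ and $S$. Thus, for $S\ge1$, the largest possible benefit of learning has order $SP^{3/2}$. For a fixed problem and length scale it is at most of order $SP$, up to logarithms.

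## I. INTRODUCTION

A regulator has two ways to follow a reference or reject a disturbance. It can react to the error with a large gain, or it can generate the required steady-state input from an internal model [1]. For nonlinear plants, that input is determined by the regulator equations [2] and can be recovered as a continuous function of the state of a stable linear filter [3]. This function is rarely known.

Several designs therefore learn it, by least squares [4] or by GP regression [5], together with an extended observer. Harry, Guay, Wang and Braatz [6] remove the observer. Their input is the sum of static feedback and a GP prediction, and the GP is retrained on a sliding window of the inputs actually applied. They state that the error enters a ball which shrinks as data arrive. Their argument accounts for added samples but not for discarded ones, and it does not determine the final size of the ball.

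Related results do not settle this question. Exact regulation is known for polynomial steady-state inputs by a different design [7], and GP tracking errors can be made to vanish as the data density grows [8]. Bin, Astolfi and Marconi [9] show that smooth finite-dimensional regulators cannot always achieve exact regulation robustly, but their result is qualitative and concerns perturbed plants. The noise-dependent limit noted in [5, Remark 8] is the limit of an upper estimate. For kernel ridge regression, the lower bounds of [10] assume independent samples, and the residual identity of [11] assumes that no sample is discarded.

Our starting point is a feature of the design in [6]: at each sampling instant, *the feedback term equals the one-step prediction residual of the GP*. Any single residual can vanish. We prove that the residuals of a sliding window cannot be small on average, whatever the data. This yields:

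1. a lower bound that holds for any plant and kernel (Theorem 1);
2. an error floor in terms of the ideal input, for minimum-phase plants and the squared exponential kernel (Theorem 2);
3. closed loops that attain both bounds up to an absolute constant, also between samples (Theorem 3).

The lower bound rests on a nonstationary form of the confluent Christoffel–Darboux formula [12]; see also [13]. A single spectral line produces a factor of order $SP$, as in Lacoss's analysis of maximum entropy spectra [14]. The extra factor $\sqrt P$ is related to Steklov's problem on the growth of orthogonal polynomials [15], [16]. From those works we borrow two ideas: placing masses at the zeros of a polynomial, and combining a Fejér peak with a power singularity. We need a small value of the polynomial and a covariance realized by the squared exponential kernel, so we give a separate construction.

Section II formulates the problem and Section III collects preliminaries. Section IV proves the lower bounds, Section V gives the examples, and Section VI concludes.

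**Notations:** $\|\cdot\|$ is the Euclidean norm and $\mathbf 1$ is the vector of ones. Norms and inner products of polynomials are those of their coefficient vectors. For a sequence, $\operatorname{rms}(u_j)=\limsup_{J\to\infty}(J^{-1}\sum_{j\le J}u_j^2)^{1/2}$. Unsubscripted $c$ and $C$ are positive absolute constants that may change between occurrences.

## II. PROBLEM FORMULATION

Consider the smooth system

$$\dot z=f_z(z,y,w),\quad \dot y=q(z,y,w)+b(w)u,\quad \dot w=s(w),\quad e=y-h(w),$$

with scalar $u$ and $y$. The exosystem state $w$, which includes any uncertain parameters, lies in a compact invariant set $\mathbb W$.

**Assumption 1.** We have $b\ge b^\star>0$ on $\mathbb W$, and the regulator equations have a smooth solution $z^\star(w)$, $u^\star(w)$.

With $\bar z=z-z^\star(w)$, the error then obeys

$$\dot e=\bar q(\bar z,e,w)+b(w)\big(u-u^\star(w)\big),\qquad \bar q(0,0,w)=0.\tag{1}$$

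**Assumption 2** (Minimum phase). There is a class $\mathcal K$ function $\gamma_z$ such that $\limsup\|\bar z\|\le\gamma_z(\limsup|e|)$ along solutions with bounded $e$.

This follows from the input-to-state stability used in the appendix of [6].

The regulator is that of [6, Fig. 1]. Let $t_j=jT$. On $(t_{j-1},t_j]$,

$$\dot\eta=M\eta+Nu,\qquad u=-k_p\rho(e)e+\operatorname{sat}\big(\mu_j(\eta)\big).\tag{2}$$

Here $\eta\in\mathbb R^{n_\eta}$, $M$ is Hurwitz, $(M,N)$ is controllable, $k_p>0$, $\rho\ge1$ is smooth, and sat clips to $[-\bar u,\bar u]$. Solutions are understood to be defined on $[0,\infty)$, and $\eta_j,u_j,e_j$ denote values at $t_j$.

The function $\mu_j$ is the GP posterior mean given the pairs $(\eta_i,u_i)$ with $\max\{1,j-P\}\le i<j$. The prior has zero mean and a fixed kernel $K$ with $K(x,x)\le\sigma_f^2$. The noise variance in the regression is $\sigma_n^2>0$. Put

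$$S=\sigma_f^2/\sigma_n^2,\qquad \Lambda=1+PS,\qquad G(d)=\Lambda(1+2\sqrt d).$$

**Problem 1.** Determine how small the steady-state error of (2) can be in terms of $k_p$, $P$ and $S$.

## III. PRELIMINARIES

### A. Gaussian Process Regression

Let $\Sigma_{il}=\delta_{il}+\sigma_n^{-2}K(\eta_i,\eta_l)$, and let $\Sigma_I$ be the principal submatrix on an index set $I$. Define

$$\Gamma=\limsup_{j\to\infty}\log\det\Sigma_{[j-P,\,j-1]}.$$

This is twice the limiting information gain of a window. For positive semidefinite $X$ and $Y$,

$$\log\det(I+X+Y)\le\operatorname{rank}(X)\log(1+\operatorname{tr}X)+\operatorname{tr}Y.\tag{3}$$

In particular, $\Gamma\le PS$.

The squared exponential (SE) kernel is $K=\sigma_f^2\kappa$, where $\kappa(x,x')=\exp(-\|x-x'\|^2/(2\ell^2))$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$. We use four standard facts about this kernel [17].

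**(F1)** The posterior mean given data indexed by $I$ minimizes

$$S^{-1}\|\mu\|_{\mathcal H}^2+\sum_{i\in I}\big(u_i-\mu(\eta_i)\big)^2,$$

and the minimum is $u_I^\top\Sigma_I^{-1}u_I$.

**(F2)** The first and second derivatives of $\varphi\in\mathcal H$ along a unit vector are bounded by $\|\varphi\|_{\mathcal H}/\ell$ and $\sqrt3\|\varphi\|_{\mathcal H}/\ell^2$. Comparison with $\mu=0$ in (F1) shows that $P$ labels bounded by $U_0$ give a posterior mean with Lipschitz constant at most $U_0\sqrt{PS}/\ell$.

**(F3)** For fixed $P$ and $S$ and bounded labels, the prediction and $\log\det\Sigma_I$ are uniformly continuous functions of the labels and of the pairwise distances between the training and test points. This holds because $\Sigma_I\succeq I$.

**(F4)** If eventually $\|\eta_j\|\le R_0$, then $\Gamma\le C_1(1+\log\Lambda)^{n_\eta+1}$, where $C_1$ depends only on $R_0/\ell$ and $n_\eta$ (compare [18]).

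To verify (F4), expand the factor $\exp(x^\top x'/\ell^2)$ of $\kappa$. The terms of degree at most $m$ have total rank at most $(m+1)^{n_\eta}$. The others contribute at most $2^{-m}e^{R_0^2/\ell^2}$ to $\kappa(x,x)$. Now apply (3) with $m=\lceil\log_2\Lambda\rceil$.

### B. Forward and Backward Residuals

Let the kernel again be arbitrary, and treat $\Sigma$ as a covariance. For $j>P$, the error in predicting entry $j$ from its $P$ predecessors is

$$r_j=\sum_{m=0}^P a_{j,m}u_{j-m},\qquad a_{j,0}=1.$$

For the regulator, $r_j=u_j-\mu_j(\eta_j)$. Denote the variance of this error under $\Sigma$ by $v_j$. Let $a'_{j,m}$ and $v'_j$ be the corresponding quantities for predicting entry $j-P$ from its $P$ successors. Since $\Sigma\succeq I$,

$$1+\sum_{m=1}^P a_{j,m}^2\le v_j\le1+S,\tag{4}$$

and the same holds for the primed quantities. Define

$$f_j=\frac{r_j}{\sqrt{v_j}},\qquad g_j=\frac{1}{\sqrt{v'_j}}\sum_{m=0}^P a'_{j,m}u_{j-P+m},\qquad E_j=u_I^\top\Sigma_I^{-1}u_I,$$

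where $I=[j-P,j-1]$. Let $\tilde f_j$ and $\tilde g_j$ be defined like $f_j$ and $g_j$, with the $m$th summand multiplied by $m$.

**Lemma 1.** For every real sequence $u$ with finite support in $\{i>P\}$, we have $\|f\|=\|g\|$ and

$$\sum_jE_j=P\|f\|^2-\langle f,\tilde f\rangle-\langle g,\tilde g\rangle.\tag{5}$$

*Proof:* Invert $\Sigma_{[j-P,j]}$ by a Schur complement, splitting off either its last or its first index. The two expressions for the quadratic form give

$$E_j+f_j^2=E_{j+1}+g_j^2.$$

Summation gives $\|f\|=\|g\|$. Multiplication by $j$ followed by summation gives

$$\sum_jE_j=\sum_j j\,(g_j^2-f_j^2).\tag{6}$$

The identity $\|f\|=\|g\|$ holds for all such $u$, so it can be polarized. Pair $u$ with the sequence $(iu_i)$, whose normalized residuals are $jf_j-\tilde f_j$ and $(j-P)g_j+\tilde g_j$. This yields

$$\sum_jf_j(jf_j-\tilde f_j)=\sum_jg_j\big((j-P)g_j+\tilde g_j\big).$$

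Substitution in (6) proves (5). ∎

Suppose that $\Sigma$ is Toeplitz and the window has length $n$. The forward and backward coefficients then coincide and do not depend on $j$. Write $A_n(\zeta)=\sum_k a_k\zeta^k$ for the prediction error polynomial, $V_n$ for the error variance, and $\mathcal E_n=\mathbf 1^\top\Sigma_{[1,n]}^{-1}\mathbf 1$. Apply (5) to the indicator of an interval, divide by its length, and let the length grow. The result is the classical formula

$$V_n\mathcal E_n=A_n(1)\,\mathcal R(A_n),\qquad \mathcal R(A):=\sum_{k=0}^n(n-2k)a_k.\tag{7}$$

## IV. LOWER BOUNDS FOR THE GAUSSIAN PROCESS-BASED REGULATOR

We first bound the residuals of an arbitrary sequence.

**Lemma 2.** Suppose that $\min\{P,\log\det\Sigma_I\}\le d$ for every set $I$ of $P$ consecutive indices. Then every $u$ as in Lemma 1 satisfies

$$\|r\|\ge\|f\|\ge\|u\|/G(d).$$

*Proof:* The first inequality follows from $v_j\ge1$. By (4) and the Cauchy–Schwarz inequality,

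$$\tilde f_j^2\le P^2(1-v_j^{-1})\sum_{m=1}^Pu_{j-m}^2.$$

Let $I$ consist of $P$ consecutive indices greater than $P$. The determinant of $\Sigma_I$ is the product of the variances of its entries given their predecessors in $I$. Further conditioning reduces variance, so $\sum_{j\in I}\log v_j\le\log\det\Sigma_I$. Since $1-v^{-1}\le\min\{1,\log v\}$, we obtain $\sum_{j\in I}(1-v_j^{-1})\le d$.

It follows that $\|\tilde f\|\le P\sqrt d\,\|u\|$. Conditioning on successors gives the same bound for $\tilde g$.

The largest eigenvalue of a window matrix is at most $\Lambda$, so $\sum_jE_j\ge P\|u\|^2/\Lambda$. For $u\ne0$ and $x=\|f\|/\|u\|$, Lemma 1 now gives

$$\Lambda^{-1}\le x^2+2\sqrt d\,x.$$

If $x\le1$, this implies $x\ge1/G(d)$. If $x>1$, the claim follows from $G(d)\ge1$. ∎

**Theorem 1.** Consider any solution of (2), with any plant and kernel, such that $(u_j)$ is bounded and $|\mu_j(\eta_j)|\le\bar u$ for all large $j$. Then

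$$k_p\operatorname{rms}\big(\rho(e_j)e_j\big)\ \ge\ \frac{\operatorname{rms}(u_j)}{(1+PS)\big(1+2\sqrt{\min\{P,\Gamma\}}\big)}.$$

*Proof:* For large $j$, (2) gives $r_j=-k_p\rho(e_j)e_j$. Fix $d>\min\{P,\Gamma\}$. After discarding finitely many samples and reindexing, the hypothesis of Lemma 2 holds.

Keep the points $\eta_i$, and replace the labels outside $[P+1,J]$ by zero. The new residuals equal $r_j$ for $2P<j\le J$. At most $2P$ others are nonzero, and (4) bounds them independently of $J$. Apply Lemma 2, divide by $\sqrt J$, and let $J\to\infty$. Finally, let $d$ decrease to $\min\{P,\Gamma\}$. ∎

The next theorem replaces the applied input by the ideal one and removes the conditions on the solution.

**Theorem 2.** Let Assumptions 1 and 2 hold and let $K$ be the SE kernel. Suppose that $\bar u\ge2\max_{\mathbb W}|u^\star|$ and $U:=\operatorname{rms}(u^\star(w(t_j)))>0$. Then every solution satisfies

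$$\limsup_{t\to\infty}\rho(e)|e|\ \ge\ \min\Big\{\frac{U}{4k_pG(d)},\ \frac{c_1}{\sqrt\Lambda}\Big\},\tag{8}$$

where

$$d=\min\big\{P,\ \Gamma,\ C_1(1+\log\Lambda)^{n_\eta+1}\big\}.$$

The constants $c_1,C_1>0$ depend only on the plant, the exosystem, $U$, $M$, $N$, $T$, $\ell$ and $\bar u$.

*Proof:* Suppose that (8) fails. For large $t$ we then have $|e|\le c_1/\sqrt\Lambda$ and $k_p\rho(e)|e|\le U/4$, so $|u|\le2\bar u$. Hence $\eta$ and $\dot\eta$ have ultimate bounds depending only on $M$, $N$ and $\bar u$. Choosing $C_1$ from (F4) makes $d=\min\{P,\Gamma\}$.

By (F2), on every sufficiently late interval $(t_{j-1},t_j]$ the function

$$\delta(t)=\operatorname{sat}\big(\mu_j(\eta(t))\big)-u^\star(w(t))$$

has Lipschitz constant at most $C_2\sqrt\Lambda$, where $C_2$ depends only on the listed data. By Assumption 2 and continuity, eventually $|\bar q|\le\omega(c_1)$, where $\omega(c_1)\to0$ as $c_1\to0$.

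Fix $\tau\in(0,T)$. Integrate (1) over $[t_j-\tau/\sqrt\Lambda,\,t_j]$ and divide by the integral of $b$. This gives

$$|\delta(t_j)|\le\frac U4+C_2\tau+\frac{2c_1/\tau+\omega(c_1)}{b^\star}.$$

Choose first $\tau$ and then $c_1$ so that the right side is at most $U/2$.

Then $|\operatorname{sat}(\mu_j(\eta_j))|\le3\bar u/4$, so the saturation is inactive at late samples. Also $|u_j-u^\star(w(t_j))|\le3U/4$, so $\operatorname{rms}(u_j)\ge U/4$. Theorem 1 gives $\limsup\rho(e)|e|\ge U/(4k_pG(d))$, a contradiction. ∎

**Remark 1.** The first term in (8) is the minimum once $k_p\sqrt\Lambda\ge U/(4c_1)$. For a fixed problem and length scale, and $k_p\ge1$, the floor is at least a constant multiple of

$$\frac{1}{k_p\Lambda(1+\log\Lambda)^{(n_\eta+1)/2}}.$$

Under the hypotheses of Theorem 2, the error therefore never tends to zero. This is so even with exact measurements and a steady-state map in $\mathcal H$.

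**Remark 2.** A fixed zero-mean prior is the setting of the stability analysis in [6]. That paper also describes fitting hyperparameters, normalizing each window, and adding several samples per update. Those variants are not covered here, and neither is the case $\sigma_n=0$.

## V. EXAMPLES ATTAINING THE BOUNDS

Both examples use the SE kernel and

$$\dot e=u-u^\star(t),\qquad \rho\equiv1,\qquad \bar u=3,\tag{9}$$

where $u^\star(t)\in[1/2,3/2]$ is a constant plus finitely many sinusoids. Theorem 2 applies, with $\mathbb W$ the closure of the exosystem orbit. Let $\eta^\star$ be the solution of $\dot\eta^\star=M\eta^\star+Nu^\star$ that is bounded on $\mathbb R$. Let $\mu_j^\star$ and $\Gamma^\star$ be computed from the ideal data $(\eta^\star(t_i),u^\star(t_i))$.

**Lemma 3.** Let $\epsilon>0$, and suppose that $|\mu_j^\star(\eta^\star(t))-u^\star(t)|\le\epsilon$ on $[t_{j-1},t_j]$ for all $j>P$. Then, for all sufficiently large $k_p$, every solution of (2), (9) is bounded and satisfies $\limsup|e|\le2\epsilon/k_p$ and $\Gamma\le\Gamma^\star+1$.

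*Proof:* We have $\dot e=-k_pe+\delta$ with $|\delta|\le9/2$. Solutions are therefore global and bounded, and eventually $k_p|e|\le5$ and $|u|\le8$. The variable $\bar\eta=\eta-\eta^\star-Ne$ obeys $\dot{\bar\eta}=M\bar\eta+MNe$. Hence $\limsup\|\eta-\eta^\star\|=O(1/k_p)$.

By (F2), $\delta$ is Lipschitz on late sampling intervals, uniformly in $k_p$. On these intervals $\ddot e=-k_p\dot e+\dot\delta$ almost everywhere, so

$$|u_j-u^\star(t_j)|=|\dot e(t_j^-)|\le10\exp(-k_pT)+O(1/k_p).$$

For large $k_p$, (F3) now gives $\Gamma\le\Gamma^\star+1$ and, eventually, $|\mu_j(\eta(t))-u^\star(t)|\le2\epsilon$. Saturation cannot increase this difference, so $|\delta|\le2\epsilon$ eventually. ∎

### A. Example 1: A Constant Load

Take $u^\star\equiv1$ and any admissible $(M,N)$. Then $\eta^\star$ is constant, $\mu_j^\star(\eta^\star)=1-1/\Lambda$, and $\Gamma^\star=\log\Lambda$. For large $k_p$, Lemma 3 gives

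$$\limsup_{t\to\infty}|e|\le\frac2{k_p\Lambda}.$$

Thus the bound of Remark 1 is sharp up to its logarithmic factor.

### B. Example 2: An Extremal Exosystem

A small ripple added to the load, with a suitable filter, attains the remaining factor. The construction starts from the following lemma.

**Lemma 4.** There are absolute constants $B\ge1$ and $S_0\ge100B$ with the following property. For every $n\ge2$ and $\bar S\ge S_0$, there are an orthogonal matrix $O$ and points $\xi_k=O^k\xi$, with $\|\xi\|^2=\alpha:=B/\bar S$, such that the Toeplitz covariance

$$\Sigma_{kl}=\delta_{kl}+\bar S\exp(-\|\xi_k-\xi_l\|^2/2)$$

satisfies $V_n\le C$ and $|A_n(1)|\le C/(\bar Sn^{3/2})$.

The proof is in the Appendix.

**Theorem 3.** Let $P\ge1$, let $S,T,\ell>0$, and let $0\le D\le\min\{P,PS\}$. There are a signal $u^\star$ as in (9) and a controllable pair $(M,N)$ with $M$ Hurwitz such that, for all sufficiently large $k_p$, every solution is bounded and satisfies

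$$\limsup_{t\to\infty}|e|\le\frac{C}{k_p\Lambda\sqrt{1+D}},\qquad \Gamma\le1+D+\log\Lambda.$$

The constant $C$ is absolute.

*Proof:* By rescaling $N$, assume $\ell=1$. Example 1 covers $D$ below any absolute threshold, so assume that $D$ is large. Put

$$L=\lceil S_0P/D\rceil,\qquad \bar S=LS\ge S_0,\qquad n=\lfloor P/L\rfloor-2.$$

Since $D/(2S_0)\le P/L\le D/S_0$, we have $n\ge P/(2L)\ge3$ and

$$\bar Sn^{3/2}\ge c\Lambda\sqrt{1+D}.\tag{10}$$

Take $\xi_k$ from Lemma 4, and repeat each point in a block of length $L$ by setting $x_j=\xi_{\lfloor j/L\rfloor}$. Let $\mu_j^\circ$ be the posterior mean given $(x_i,1)$ for $j-P\le i<j$.

The window matrix with entries $S\kappa(x_i,x_l)=Se^{-\alpha}\exp(x_i^\top x_l)$ is the sum of $Se^{-\alpha}\mathbf 1\mathbf 1^\top$ and a positive semidefinite matrix of trace at most $PS\alpha=BP/L\le D/100$. By (3), each window therefore has $\log\det\Sigma_I\le\log\Lambda+D/100$.

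*Step 1: Prediction at the samples.* Divide the objective in (F1) by $L$. A full block then acts as one sample with ratio $\bar S$, and the minimum for $m$ consecutive full blocks is $\mathcal E_m$.

A Schur complement gives $\mathcal E_{m+1}=\mathcal E_m+A_m(1)^2/V_m$, with $V_m\ge1$. The Levinson–Szegő recursion [12] states that

$$A_{m+1}(\zeta)=A_m(\zeta)-\lambda_m\zeta^{m+1}A_m(1/\zeta),\qquad|\lambda_m|<1.$$

Hence $|A_{m+1}(1)|\le2|A_m(1)|$ and $\mathcal E_{n+4}-\mathcal E_n\le85A_n(1)^2$.

Let $k=\lfloor j/L\rfloor$ and $k'\in\{k-1,k\}$. The window of $\mu_j^\circ$ contains the full blocks $k'-n,\dots,k'-1$. It is contained in the $n+4$ blocks $k-n-3,\dots,k$.

Let $\mu_-$ be the posterior mean for the smaller set, and put $\varphi=\mu_j^\circ-\mu_-$. The objective for that set takes the value $\mathcal E_n+Q$ at $\mu_j^\circ$, where

$$Q=\bar S^{-1}\|\varphi\|_{\mathcal H}^2+\sum_{i=1}^n\varphi(\xi_{k'-i})^2.$$

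Adding data increases the objective, so $\mathcal E_n+Q\le\mathcal E_{n+4}$. With $a_i$ the coefficients of $A_n$, write

$$\varphi(\xi_{k'})=\Big\langle\varphi,\sum_{i=0}^na_i\kappa(\cdot,\xi_{k'-i})\Big\rangle_{\mathcal H}-\sum_{i=1}^na_i\varphi(\xi_{k'-i}).$$

Cauchy–Schwarz gives $\varphi(\xi_{k'})^2\le V_nQ\le CA_n(1)^2$. Since $1-\mu_-(\xi_{k'})=A_n(1)$, Lemma 4 and (10) yield

$$|\mu_j^\circ(x)-1|\le\epsilon:=\frac{C}{\Lambda\sqrt{1+D}},\qquad x\in\{x_{j-1},x_j\}.\tag{11}$$

For large $D$ we have $\epsilon\le1/100$.

*Step 2: Prediction between the samples.* The function $e^{\alpha/2}\kappa(\cdot,0)$ fits all labels exactly, so $\|\mu_j^\circ\|_{\mathcal H}^2\le e^\alpha$. As $\alpha\le1/100$, (11) implies

$$\|\mu_j^\circ-\kappa(\cdot,x_j)\|_{\mathcal H}^2\le e^\alpha-1+2\epsilon<1/25.$$

The segment from $x_{j-1}$ to $x_j$ has length at most $1/5$. On it, the second derivative of $\kappa(\cdot,x_j)$ along any unit vector is below $-0.9$. By (F2), $\mu_j^\circ$ is concave on the segment, and hence is at least $1-\epsilon$ there.

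Let $\bar x(t)$ interpolate the points $\bar x(t_j)=x_j$ linearly. On $[t_{j-1},t_j]$, append the coordinate

$$\beta(t)=\Big(2\log\max\Big\{1,\frac{\mu_j^\circ(\bar x(t))}{1+\epsilon}\Big\}\Big)^{1/2}.$$

By (11), $\beta$ vanishes at every sample. The prediction along the continuous path $x=(\bar x,\beta)$ is therefore

$$\mu_j^\circ(\bar x)\exp(-\beta^2/2)=\min\{\mu_j^\circ(\bar x),1+\epsilon\}\in[1-\epsilon,1+\epsilon].$$

Moreover, $x(t+LT)=\operatorname{diag}(O,1)\,x(t)$.

*Step 3: Realization by a filter.* After $O$ is diagonalized over $\mathbb C$, each coordinate of $x$ is a continuous periodic function times some $e^{\mathrm i\omega t}$. By Fejér's theorem, $x$ is a uniform limit of signals $Xw(t)$, where $X$ is a real matrix and

$$w(t)=(1,\cos\omega_1t,\sin\omega_1t,\dots,\cos\omega_pt,\sin\omega_pt)^\top$$

has distinct positive frequencies. Write $\dot w=\Omega w$. For $\gamma>0$, set

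$$u^\star=Hw=1+\gamma\sum_i\cos\omega_it,\qquad Y=(X^\top X+\gamma^2I)^{1/2}.$$

The pair $(\Omega,H)$ is observable, so there is $N_0$ for which $M_0=\Omega-N_0H$ is Hurwitz. The pair $(M_0,N_0)$ is controllable, because an uncontrollable eigenvalue of $M_0$ would also be an eigenvalue of $\Omega$. With $M=YM_0Y^{-1}$ and $N=YN_0$, we have $\eta^\star=Yw$.

Choose the approximation sufficiently close, and then $\gamma$ sufficiently small. The distances $\|\eta^\star(t)-\eta^\star(t')\|$ are then uniformly close to $\|x(t)-x(t')\|$, and $u^\star$ is uniformly close to $1$. By (F3), the hypothesis of Lemma 3 holds with $2\epsilon$, and $\Gamma^\star\le D+\log\Lambda$. Lemma 3 completes the proof. ∎

**Remark 3.** Take $D=\min\{P,PS\}$. Among the problems of Theorem 2 with $\rho\equiv1$, the largest high-gain value of $U/(k_p\limsup|e|)$ is within absolute factors of

$$(1+PS)\sqrt{1+\min\{P,PS\}}.$$

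Smaller values $D\ge\log\Lambda$ show that the dependence on $\Gamma$ is also sharp in that range. The constants are not optimized. By Remark 1, no single problem with a fixed length scale attains the exponent $3/2$ as $P\to\infty$.

## VI. CONCLUSION

With a fixed zero-mean prior and positive noise variance, a GP retrained on a sliding window of its own inputs needs a persistent error to sustain its prediction. For $S\ge1$, its benefit is at most that of multiplying the feedback gain by a factor of order $SP^{3/2}$, and the SE kernel attains this order. Whether comparable limits hold when the hyperparameters are refitted at every update remains open.

## VII. APPENDIX

### A. The Proof of Lemma 4

We construct a polynomial $\Pi$ with bounded norm and $\mathcal R(\Pi)\ge cn^{3/2}$. We then choose a covariance that forces $A_n$ to be close to $\Pi$, and apply (7).

*1) The polynomial.* Put $m=\lfloor n/2\rfloor$ and $\psi(\theta)=(|\theta|+1/n)^{-1}$ for $|\theta|\le\pi$. Let $\Phi_l(\zeta)=\sum_{k=0}^{l-1}(1-k/l)\zeta^k$. Then $2\operatorname{Re}\Phi_l(e^{\mathrm i\theta})=1+F_l(\theta)$, where the Fejér kernel $F_l$ is nonnegative and is at least $4l/\pi^2$ for $|\theta|\le\pi/l$. Define

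$$\tilde R=m^{-1/2}\Phi_m+\sum_{l\in\{1,2,4,\dots\},\ l\le m}l^{-3/5}\Phi_l,\qquad R=\tilde R/\tilde R(0).$$

We have $1\le\tilde R(0)\le C$, and $\|\Phi_l\|\le\sqrt l$ gives $\|R\|\le C$. The coefficients $R_k$ are nonnegative and nonincreasing. Keeping only the term with the largest dyadic $l\le\min\{m,\pi/|\theta|\}$ gives

$$\operatorname{Re}R(e^{\mathrm i\theta})\ge c\,\psi(\theta)^{2/5}.\tag{12}$$

Thus $R$ has no zeros in the closed unit disk. Set

$$\Pi(\zeta)=R(\zeta)-\zeta^nR(1/\zeta).$$

Then $\Pi(0)=1$, $\Pi(1)=0$ and $\|\Pi\|\le C$. Since $R_k\ge cm^{-1/2}$ for $k\le m/2$,

$$\mathcal R(\Pi)=2\sum_{k<m}(n-2k)R_k\ge cn^{3/2}.\tag{13}$$

*2) Its zeros.* The function $\Theta=\zeta^nR(1/\zeta)/R(\zeta)$ is a Blaschke product of degree $n$ that vanishes to order greater than $m$ at the origin. Hence $\Pi=R(1-\Theta)$ has $n$ simple zeros $\zeta_i=e^{\mathrm i\theta_i}$ on the circle. With $p_i=1/|\Theta'(\zeta_i)|$, we have $|\Pi'(\zeta_i)|=|R(\zeta_i)|/p_i$. The $p_i$ are the Clark weights [19]:

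$$\frac{1+\Theta(\zeta)}{1-\Theta(\zeta)}=\sum_ip_i\frac{\zeta_i+\zeta}{\zeta_i-\zeta}.$$

Indeed, the two sides have the same poles and residues. Their constant difference is imaginary on the circle and real at the origin, so it is zero.

Comparing Taylor coefficients gives $\sum_ip_i=1$ and $\sum_ip_i\zeta_i^{-k}=0$ for $1\le k<m$. Therefore $\sum_ip_iF_m(\theta_i-\theta)=1$ for every $\theta$. Every arc of length $2\pi/n$ consequently carries weight at most $C/n$. Writing $\psi_i=\psi(\theta_i)$, we get

$$\sum_ip_i\psi_i^{4/5}\le\frac Cn\sum_{k=1}^n(n/k)^{4/5}\le C.\tag{14}$$

Let $\nu$ be the probability measure on the circle with masses $\nu_i$ at $\theta_i$ proportional to $p_i\psi_i^{2/5}$. It is symmetric under $\theta\mapsto-\theta$, and its normalizing constant lies between $c$ and $C$.

*3) An interpolation estimate.* We claim that every polynomial $\Delta$ of degree at most $n$ with $\Delta(0)=0$ satisfies

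$$|\langle\Delta,\Pi\rangle|\le C\|\Delta\|_{L^2(\nu)}.\tag{15}$$

Let $W_k$ be the coefficients of $R^2$, extended by zero. For $k\ge1$,

$$\chi_k:=\langle\zeta^k\Pi,\Pi\rangle=2\sum_iR_iR_{i+k}-W_{n-k}.$$

The first term is nonincreasing in $k$ and at most $2\|R\|^2$. In $W_k=\sum_iR_iR_{k-i}$, lower the second index by one when $i<\lfloor k/2\rfloor$, and the first when $i>\lfloor k/2\rfloor$. This shows that

$$W_k-W_{k-1}\le R_{\lfloor k/2\rfloor}R_{\lceil k/2\rceil}.$$

The positive increments of $W$ thus sum to at most $2\|R\|^2$. Hence $(\chi_k)$ has total variation at most $C$. Summation by parts, together with $|\chi_k|\le C$, gives

$$\Big|\sum_{k=1}^n\chi_k\zeta_i^{-k}\Big|\le C\psi_i.$$

Lagrange interpolation of $\Delta(\zeta)/\zeta$ gives

$$\Delta(\zeta)=\sum_i\frac{\Delta(\zeta_i)}{\zeta_i\Pi'(\zeta_i)}\,\frac{\zeta\,\Pi(\zeta)}{\zeta-\zeta_i}.$$

Expand $\zeta/(\zeta-\zeta_i)=-\sum_{k\ge1}(\zeta/\zeta_i)^k$ and take the inner product with $\Pi$. By (12),

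$$|\langle\Delta,\Pi\rangle|\le C\sum_i|\Delta(\zeta_i)|\,p_i\psi_i^{3/5}.$$

Cauchy–Schwarz and (14) prove (15).

*4) Convolution powers.* The SE kernel also introduces the convolution powers $\nu^{*k}$. We show that

$$\int|\Pi|^2\,d\nu^{*k}\le C\qquad(k\ge2).\tag{16}$$

Partition the circle into arcs $I_a=[2\pi a/n,2\pi(a+1)/n)$. Cauchy–Schwarz on each arc and (14) give $\sum_a\nu(I_a)^2\le C/n$. Therefore

$$(\nu*\nu)(I_l)\le\sum_a\nu(I_a)\big(\nu(I_{l-a-1})+\nu(I_{l-a})\big)\le C/n.$$

So every arc of length $2\pi/n$ has $\nu*\nu$-mass at most $C/n$. Further convolution with $\nu$ preserves this property. Finally, summing

$$\sup_{I_a}|\Pi|^2\le\frac n{2\pi}\int_{I_a}|\Pi|^2d\theta+2\int_{I_a}|\Pi\,\Pi'|\,d\theta$$

and using $\|\Pi'\|\le n\|\Pi\|$ gives $\sum_a\sup_{I_a}|\Pi|^2\le Cn$. This proves (16).

*5) The covariance.* Let $O$ be block diagonal with plane rotations through the angles $\theta_i$. Let $\xi$ have blocks $(\sqrt{\alpha\nu_i},0)$. Then $\xi_k^\top\xi_l=\alpha\int e^{\mathrm i(k-l)\theta}d\nu$. The quadratic form of $\Sigma$ on real polynomials is therefore

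$$J(A)=\|A\|^2+\bar Se^{-\alpha}\sum_{k\ge0}\frac{\alpha^k}{k!}\int|A|^2\,d\nu^{*k},$$

where the integral for $k=0$ is $|A(1)|^2$. The polynomial $A_n$ minimizes $J$ subject to $A(0)=1$ and $\deg A\le n$, and the minimum is $V_n$.

For $A=\Pi$, the terms $k=0,1$ vanish. By (16) and $\alpha=B/\bar S$,

$$V_n\le\|\Pi\|^2+CB^2/\bar S.$$

Write $A_n=\Pi+\Delta$. Keeping only the term $k=1$ of the series and using (15) gives

$$V_n\ge\|\Pi+\Delta\|^2+\tfrac B2\|\Delta\|_{L^2(\nu)}^2\ge\|\Pi\|^2+\|\Delta\|^2-C/B.$$

Hence $\|\Delta\|^2\le C/B+CB^2/\bar S$.

Since $|\mathcal R(\Delta)|\le n^{3/2}\|\Delta\|$, we can choose first $B$ and then $S_0$, independently of $n$, so that (13) gives $\mathcal R(A_n)\ge cn^{3/2}$ and also $V_n\le C$. Moreover, $\Sigma_{[1,n]}\succeq I+\bar Se^{-\alpha}\mathbf 1\mathbf 1^\top$ implies $\mathcal E_n\le e^\alpha/\bar S$. By (7),

$$0<A_n(1)=\frac{V_n\mathcal E_n}{\mathcal R(A_n)}\le\frac{C}{\bar Sn^{3/2}}.\qquad∎$$
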